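# ON THE OVERDAMPED LIMIT OF A SECOND ORDER DISSIPATIVE SYSTEM WITH THERMAL NOISE: ESTIMATES UNIFORM IN TIME AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Langevin equation with damping $\gamma$ in $\mathbb R^N$ with its first order (Smoluchowski) approximation. The potential has an $L$-Lipschitz gradient and a Gibbs probability measure $\pi$. The initial velocity is Maxwellian and independent of the position. We prove that, after an explicit change of time, the relative entropy between the two position laws never exceeds $L^2/(4\gamma^4)$ times the initial entropy relative to $\pi$. This holds for all times and dimensions, requires neither convexity nor a spectral gap, and is optimal up to a factor smaller than two. It extends to commuting anisotropic and time-dependent dampings bounded below by $\gamma$. Two further results concern constant scalar damping. If the potential is also smooth, we give a sharp enclosure of the spectrum of the Kramers operator in the half-plane $\operatorname{Re}\lambda<\gamma$, with multiplicities for separated clusters. If it is convex, the Wasserstein distance between the two laws is at most $\gamma^{-2}$ times the square root of the initial relative Fisher information, whatever the value of $L$.

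**Key words.** dissipative system, Langevin equation, Smoluchowski–Kramers approximation, anisotropic damping, relative entropy, metastability

**AMS subject classifications.** 35Q84, 60H10, 35B25, 49Q22

## 1. Introduction.

We study the damped oscillator in a heat bath of temperature $\tau$,

$$u''+\gamma u'+\nabla\Phi(u)=\sqrt{2\gamma\tau}\,W', \tag{1.1}$$

where $\gamma>0$, $\Phi:\mathbb R^N\to\mathbb R$, and $W$ is a Brownian motion. Its first order counterpart is the noisy steepest descent, or Smoluchowski, equation

$$y'+\nabla\Phi(y)=\sqrt{2\tau}\,W'. \tag{1.2}$$

For $\tau=0$ and convex $\Phi$, Alvarez [1] showed that (1.1) has the minimizing and convergence properties of (1.2), even under anisotropic damping. He also located the limit: a ball released at rest from $u_0$ ends no farther from any minimizer than it started, up to the error

$$\gamma^{-1}\sqrt{2(\Phi(u_0)-\inf\Phi)}. \tag{1.3}$$

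He drew attention to the interplay between the damping and the local geometry of $\Phi$, and proposed the study of nonautonomous dampings. Behind these results lies a quantitative question: how far can the second order motion depart from the first order one over the whole half-line?

We address this question for $\tau>0$. Replacing $u$ by $u/\sqrt\tau$ and $\Phi$ by $\Phi(\sqrt\tau\,\cdot)/\tau$ reduces matters to $\tau=1$ without changing $\gamma$ or the Lipschitz constant $L$ of $\nabla\Phi$. We therefore take $\tau=1$.

The convergence of $u(\gamma s)$ to $y(s)$ as $\gamma\to\infty$ goes back to Kramers [15] and Nelson [18]. Formal expansions predict a relative correction of size $\nabla^2\Phi/\gamma^2$ [23]. Entropy and Wasserstein estimates based on coarse-graining appear in [9, 8]. In particular, Choi and Tse [8] obtain a Wasserstein error $O(1/\gamma)$ on bounded intervals of the slow time $s$. Long-time estimates usually rely on relaxation to equilibrium, whose rate then enters the constants; see [14, 16, 24] for results of this kind and [5] for a hypocoercive approach. Several of these works treat forces, frictions, or noises that we do not consider. For a potential with several wells, however, relaxation can be exponentially slow in the barrier heights. The transitions between wells then take place on time scales where such estimates give little information.

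Our main result is free of this limitation. Suppose that $\pi=e^{-\Phi}dx$ is a probability measure and that $u'(0)$ is a standard Gaussian independent of $u(0)=y(0)$. Put

$$\theta(t):=\gamma^{-2}(\gamma t-1+e^{-\gamma t}). \tag{1.4}$$

Then, with $H$ denoting relative entropy,

$$\sup_{t\ge0}H\big(\operatorname{law}u(t)\,\big|\,\operatorname{law}y(\theta(t))\big)\le\frac{L^2}{4\gamma^4}\,H\big(\operatorname{law}u(0)\,\big|\,\pi\big). \tag{1.5}$$

The coefficient involves no dimension, temperature, barrier height, or higher derivative of $\Phi$. We know of no earlier estimate of the optimal order with this uniformity. The clock $\theta$ is half the mean square displacement of a free Ornstein–Uhlenbeck particle on the line [20]. It is also the weight in the basic inequality [1, (2.3)].

Section 2.1 proves (1.5), together with an operator norm estimate, for a class of anisotropic and nonautonomous dampings. The proof follows the single derivative $\nabla_v+\theta'(t)\nabla_x$ of the phase space density. This is a damped form of the familiar Galilean field $\nabla_v+t\nabla_x$. The commutator calculus and the use of Fisher informations with time-dependent coefficients come from hypocoercivity [12, 22]. The point here is that this one derivative is exactly the defect in the Smoluchowski equation, and that its only source is controlled by the entropy dissipation. No decay to equilibrium is needed.

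Section 2.2 allows general initial velocities. Section 2.3 compares the spectra of the two generators. The high friction limit of the spectrum was studied on compact manifolds in [3, 19] and the low temperature limit in [13], while [6] bounds the decay rate from below up to universal constants. Our enclosure is nonasymptotic, and its relative width for slow modes is essentially $L/\gamma^2$. Section 2.4 discusses optimality.

In section 3 we return to convex potentials and obtain a Wasserstein estimate in which $L$ does not appear. It rests on the fact that the position law satisfies the differential inequality [1, (2.2)], with a conditional entropy in place of the kinetic energy. That computation builds on Carrillo, Choi, and Tse [7] and especially on Lu [17]. Section 4 lists some open questions.

## 2. Dissipative system with a Lipschitz force.

Throughout the paper we assume

$(h_\Phi)$ $\quad\Phi\in C^1(\mathbb R^N)$, $\nabla\Phi$ is $L$-Lipschitz, and $\pi:=e^{-\Phi}dx$ is a probability measure;

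$(h_\Gamma)$ $\quad\Gamma(t)$, $t\ge0$, is a continuous family of pairwise commuting symmetric matrices with $\Gamma(t)\ge\gamma I$, where $\gamma>0$.

The second hypothesis covers every constant elliptic matrix and every continuous scalar damping bounded away from zero. Define the *mobility* $B$ by

$$B'+\Gamma B=I,\qquad B(0)=0.$$

In a common eigenbasis of the $\Gamma(t)$, it is diagonal with entries $\int_0^t\exp(-\int_r^t\Gamma_{ii})\,dr$. Hence it commutes with $\Gamma$, and $0<B(t)\le\gamma^{-1}I$ for $t>0$. We compare

$$dU=V\,dt,\qquad dV=-(\Gamma V+\nabla\Phi(U))\,dt+\sqrt{2\Gamma}\,dW \tag{$E_\Gamma$}$$

with

$$dY=-B\nabla\Phi(Y)\,dt+\sqrt{2B}\,dW,\qquad Y_0=U_0. \tag{$SD_B$}$$

The initial data are independent of $W$. When $\Gamma=\gamma I$ we have $B=\theta'I$, so that $(SD_B)$ is (1.2) run with the clock (1.4).

Let $f_t$, $\rho_t$, $\sigma_t$ be the laws of $(U_t,V_t)$, $U_t$, $Y_t$. Let $M$ be the standard Gaussian measure and $\mu:=\pi\otimes M$. We write
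$$H(\nu|\nu'):=\int\log\frac{d\nu}{d\nu'}\,d\nu,\qquad F(\nu):=H(\nu|\pi).$$
For a function $h(x,v)$, both $\bar h$ and $\Pi h$ denote $\int h\,dM(v)$. The adjoints of the gradients in $L^2(\mu)$ are $\nabla_x^*=-\operatorname{div}_x+\nabla\Phi\cdot{}$ and $\nabla_v^*=-\operatorname{div}_v+v\cdot{}$.

### 2.1. Uniform approximation.

When $f_0=\rho_0\otimes M$, set
$$P_t\psi(x):=\mathbb E[\psi(U_t)\mid U_0=x],\qquad Q_t\psi(x):=\mathbb E[\psi(Y_t)\mid Y_0=x].$$
Both Markov operators preserve $\pi$.

**THEOREM 2.1.** *Assume $(h_\Phi)$, $(h_\Gamma)$, and $f_0=\rho_0\otimes M$. Then, for every $t\ge0$,*

$$H(\rho_t|\sigma_t)\le\frac{L^2}{4\gamma^4}\,F(\rho_0) \tag{2.1}$$

*and*

$$\|P_t-Q_t\|_{L^2(\pi)\to L^2(\pi)}\le\frac{L}{2\gamma^2}. \tag{2.2}$$

We first treat *regular data*. By this we mean that $\Phi$ is $C^\infty$ with bounded derivatives of every order $\ge2$, and that $\rho_0=h_0\pi$, where $h_0$ and all its derivatives are bounded and $\inf h_0>0$. The densities $h=df_t/d\mu$ and $g=d\sigma_t/d\pi$ start from $h_0$ and solve

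$$\partial_th+Kh=0,\qquad \partial_tg+\nabla_x^*B\nabla_xg=0,$$

where

$$K:=v\cdot\nabla_x-\nabla\Phi\cdot\nabla_v+\nabla_v^*\Gamma\nabla_v.$$

Each of $h,g$ is the expectation of $h_0$ along a diffusion with additive noise whose drift has bounded spatial derivatives of every positive order. Thus they take values in $[\inf h_0,\sup h_0]$, and all their spatial derivatives are bounded on bounded time intervals. By the equations, the time derivatives of these functions are $O(1+|v|+|\nabla\Phi(x)|)$. An integration by parts with a cutoff gives $\int|\nabla\Phi|^2d\pi\le NL$. These facts justify the differentiations and integrations by parts below.

Introduce the vector field

$$\eta:=\nabla_vh+B\nabla_xh.$$

It vanishes at $t=0$. Averaging the equation for $h$ in $v$ and using $\Pi(vh)=\Pi\nabla_vh$, we get $\partial_t\bar h=\nabla_x^*\Pi\nabla_vh$, that is,

$$\partial_t\bar h+\nabla_x^*B\nabla_x\bar h=\nabla_x^*\bar\eta. \tag{2.3}$$

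So $\bar\eta$ measures the failure of $\bar h$ to solve the equation for $g$. The next lemma bounds it by the dissipation.

**LEMMA 2.2.** *For regular data, let $\omega=1/h$ or $\omega=1$, and put*
$$Z(t):=\int\langle B^{-1}\eta,\eta\rangle\,\omega\,d\mu,\qquad D(t):=\int|\nabla_vh|^2\,\omega\,d\mu.$$
*Then $\int_0^tZ\le L^2\gamma^{-3}\int_0^tD$ for every $t>0$.*

*Proof.* Let $K$ act componentwise on vectors. Differentiating the equation gives
$$(\partial_t+K)\nabla_vh=-\nabla_xh-\Gamma\nabla_vh,\qquad(\partial_t+K)\nabla_xh=\nabla^2\Phi\,\nabla_vh.$$
Since $B'-I=-\Gamma B$, it follows that

$$(\partial_t+K)\eta=-\Gamma\eta+B\nabla^2\Phi\,\nabla_vh. \tag{2.4}$$

For fixed $t>0$, the integrand of $Z$ is a convex function $G$ of the pair $\zeta=(h,\eta)$. From $\int K[G(\zeta)]\,d\mu=0$ and the chain rule,
$$\int G'(\zeta)\cdot K\zeta\,d\mu=\sum_{i,j}\Gamma_{ij}\int G''(\zeta)(\partial_{v_i}\zeta,\partial_{v_j}\zeta)\,d\mu\ge0.$$
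Therefore the terms containing $K$ make a nonpositive contribution to $Z'$. Using (2.4) and $(B^{-1})'=-B^{-2}+\Gamma B^{-1}$, we obtain

$$\begin{aligned}
Z'&\le\int\Big(-|B^{-1}\eta|^2-\langle\Gamma B^{-1}\eta,\eta\rangle+2\langle B^{-1}\eta,B\nabla^2\Phi\,\nabla_vh\rangle\Big)\omega\,d\mu\\
&\le-\gamma Z+\int|B\nabla^2\Phi\,\nabla_vh|^2\omega\,d\mu\\
&\le-\gamma Z+L^2\gamma^{-2}D.
\end{aligned}$$

As $t\to0$ we have $\|\eta\|_{L^2(\mu)}=O(t)$ and $B^{-1}=O(1/t)$, so $Z(t)\to0$. Integrating and discarding $Z(t)\ge0$ proves the lemma. ∎

Take $\omega=1/h$. The entropy balance reads

$$\frac d{dt}H(f_t|\mu)=-\int\frac{\langle\Gamma\nabla_vh,\nabla_vh\rangle}{h}\,d\mu\le-\gamma D. \tag{2.5}$$

Hence $\int_0^\infty D\le F(\rho_0)/\gamma$. With $\xi:=\nabla_x\log(\bar h/g)$, equation (2.3) gives
$$\frac d{dt}H(\rho_t|\sigma_t)=\int\big(-\bar h\langle B\xi,\xi\rangle+\langle\bar\eta,\xi\rangle\big)d\pi\le\frac14\int\frac{\langle B^{-1}\bar\eta,\bar\eta\rangle}{\bar h}\,d\pi\le\frac Z4.$$
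The last step is Jensen's inequality for $G$. Lemma 2.2 now yields (2.1).

Next take $\omega=1$ and use $L^2$ norms. From $\frac d{dt}\|h-1\|^2\le-2\gamma D$ we get $\int_0^\infty D\le\|h_0-1\|^2/(2\gamma)$. With $\xi:=\nabla_x(\bar h-g)$,
$$\frac d{dt}\|\bar h-g\|^2=2\int\big(-\langle B\xi,\xi\rangle+\langle\bar\eta,\xi\rangle\big)d\pi\le\frac Z2.$$
By Lemma 2.2, $\|\bar h-g\|\le L\|h_0-1\|/(2\gamma^2)$. Thus, for bounded continuous $\psi$,

$$\Big|\int\psi\,d(\rho_t-\sigma_t)\Big|\le\frac L{2\gamma^2}\|h_0-1\|\,\|\psi\|. \tag{2.6}$$

It remains to remove the regularity assumptions. Convolve $\Phi$ with an even mollifier supported in a ball of radius $\epsilon$, and normalize by an additive constant. The resulting $\Phi_\epsilon$ is regular and satisfies $(h_\Phi)$ with the same $L$. Both $\Phi_\epsilon-\Phi$ and $\nabla\Phi_\epsilon-\nabla\Phi$ tend to zero uniformly. Keep $h_0$ fixed up to normalization. By Gronwall's lemma, the laws at time $t$ converge weakly. Then (2.6) passes to the limit, and so does (2.1), because $H$ is jointly lower semicontinuous.

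The left side of (2.6) equals $|\int(h_0-1)(P_t-Q_t)\psi\,d\pi|$, and $(P_t-Q_t)\psi$ has mean zero. The multiples of the functions $h_0-1$ are dense among functions of mean zero, so (2.2) follows.

Finally, let $F(\rho_0)<\infty$. By truncation, mollification, and normalization, $d\rho_0/d\pi$ is an $L^1(\pi)$ limit of regular densities whose entropies tend to $F(\rho_0)$. Lower semicontinuity gives (2.1) once more. ∎

*Remark 1.* For $\Gamma=\gamma I$ we have $Q_t=e^{-\theta(t)A}$, where $A:=\nabla_x^*\nabla_x$ is self-adjoint on $L^2(\pi)$. Since $0\le t/\gamma-\theta(t)\le\gamma^{-2}$, the spectral theorem gives
$$\|P_t-e^{-(t/\gamma)A}\|\le\frac1{\gamma^2}\Big(\frac L2+\frac1{e\,\theta(t)}\Big).$$
The usual clock $t/\gamma$ thus achieves the same order once the slow time is bounded away from zero. In molecular dynamics $P_t$ is called the spatial transfer operator. Its relation to $A$ for small $t$ was studied in [4].

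### 2.2. General initial velocities.

A non-Maxwellian initial velocity displaces the particle by an amount of order $1/\gamma$. This effect can also be bounded uniformly for large times. We write $\|\nu-\nu'\|_{TV}:=\sup_E|\nu(E)-\nu'(E)|$.

**COROLLARY 2.3.** *Assume $(h_\Phi)$, $\Gamma=\gamma I$, and $H(f_0|\mu)<\infty$. Then, for every $t>0$,*
$$\|\rho_t-\sigma_t\|_{TV}\le\frac L{\gamma^2}\sqrt{\frac{F(\rho_0)}8}+\max\Big\{\frac{3\sqrt L}\gamma,\frac9{\sqrt{\gamma t}}\Big\}\sqrt{H(f_0|\rho_0\otimes M)}.$$

*Proof.* We use a coupling by change of measure, as in [10]. Put $T:=\min\{t,9\gamma/L\}$, $b:=\theta'$, and $\chi(s):=1-3s^2+2s^3$. For $w\in\mathbb R^N$, let $\ell(r):=b(r)\chi(r/T)w$ on $[0,T]$. Then
$$\ell(0)=\ell(T)=\ell'(T)=0,\qquad\ell'(0)=w,\qquad|\ell|\le|w|/\gamma.$$
We have $b''+\gamma b'=0$, $0\le2b'+\gamma b\le2$, and $b\le T$. Together with $|\chi'|\le3/2$ and $|\chi''|\le6$, this gives $|\ell''+\gamma\ell'|\le9|w|/T$.

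Let $(U,V)$ start from $(x,v)$. Then $(U+\ell,V+\ell')$ starts from $(x,v+w)$ and agrees with $(U,V)$ at time $T$. It solves $(E_\Gamma)$ with an additional force of size at most $(9/T+L/\gamma)|w|\le18|w|/T$. By Girsanov's theorem, the relative entropy between the transition laws at time $T$ from $(x,v)$ and from $(x,v+w)$ is at most
$$\frac T{4\gamma}\Big(\frac{18|w|}T\Big)^2=\frac{81|w|^2}{\gamma T}.$$
The bound persists at time $t\ge T$, since Markov kernels decrease relative entropy.

Apply Talagrand's inequality $W_2^2(\cdot,M)\le2H(\cdot|M)$ [21, Chapter 9] conditionally on $x$. It couples $f_0$ and $\rho_0\otimes M$ with equal positions and with $\mathbb E|w|^2\le2H(f_0|\rho_0\otimes M)$. By joint convexity of $H$ and Pinsker's inequality $\|\nu-\nu'\|_{TV}^2\le H(\nu|\nu')/2$, the two laws at time $t$ differ in total variation by at most $9(H(f_0|\rho_0\otimes M)/\gamma T)^{1/2}$. We conclude by (2.1), Pinsker's inequality, and the triangle inequality. ∎

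### 2.3. Relaxation rates.

In this subsection $\Gamma=\gamma I$, $\Phi\in C^\infty$, and the function spaces are complex. We use two known facts.

First, $K$ is essentially maximal accretive on $C_c^\infty$ in $L^2(\mu)$ [11, section 5.2]. We denote its closure again by $K$, or by $K_\gamma$. Its adjoint is obtained by the reflection $v\mapsto-v$. Consequently its domain consists of all $h\in L^2(\mu)$ with $Kh\in L^2(\mu)$ in the sense of distributions, and on this domain

$$\operatorname{Re}\langle Kh,h\rangle=\gamma\|\nabla_vh\|^2. \tag{2.7}$$

Second, since $\nabla^2\Phi$ is bounded, $e^{-K}$ maps $L^2(\mu)$ boundedly into $H^1(\mu)$ [22, Appendix A.21].

Let $\Omega_\gamma$ be the set of $z$ with $0\le\operatorname{Re}z<\gamma^2$ for which some $m\in\operatorname{spec}A$ satisfies

$$|z-m|\le\frac L{\gamma^2}\Big(1-\frac{\operatorname{Re}z}{\gamma^2}\Big)^{-3/2}\sqrt{m\operatorname{Re}z}. \tag{2.8}$$

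**THEOREM 2.4.** *Assume $(h_\Phi)$, $\Phi\in C^\infty$, and $\Gamma=\gamma I$.*

(i) *Every $z\in\operatorname{spec}(\gamma K)$ with $\operatorname{Re}z<\gamma^2$ belongs to $\Omega_\gamma$.*

(ii) *If a circle in $\{\operatorname{Re}z<\gamma^2\}$ does not meet $\Omega_\gamma$, then the spectral projections of $\gamma K$ and of $A$ associated with its interior have the same rank.*

*Proof.* (i) Put $\lambda:=z/\gamma$ and $q:=\operatorname{Re}z/\gamma^2\in[0,1[$. We may suppose that $z\notin\operatorname{spec}A$.

If the range of $K-\lambda$ is not dense, then $\bar\lambda$ is an eigenvalue of $K^*$. Conjugation and reflection then make $\lambda$ an eigenvalue of $K$. In every case, therefore, there are $h_n$ with $\|h_n\|\to1$ and $r_n:=(K-\lambda)h_n\to0$. Replacing $h_n$ by $e^\lambda e^{-K}h_n=h_n+o(1)$, we may assume that $h_n\in H^1(\mu)$ and $r_n\to0$ in $H^1(\mu)$.

By (2.7), $\|\nabla_vh_n\|^2\to q$. The Gaussian Poincaré inequality then gives $\liminf\|\Pi h_n\|^2\ge1-q$. Let $\eta_n:=\nabla_vh_n+\gamma^{-1}\nabla_xh_n$. The computation leading to (2.4) shows that
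$$(K+\gamma-\lambda)\eta_n=\gamma^{-1}\nabla^2\Phi\,\nabla_vh_n+o(1)\quad\text{in }L^2(\mu).$$
Thus the components of $\eta_n$ lie in the domain of $K$, and accretivity yields

$$\limsup\|\eta_n\|\le\frac{L\sqrt q}{\gamma^2(1-q)}. \tag{2.9}$$

For $\psi\in C_c^\infty(\mathbb R^N)$ depending only on $x$, we have $\langle Kh_n,\psi\rangle=-\langle\nabla_vh_n,\nabla\psi\rangle$. Hence
$$\langle\nabla\Pi h_n,\nabla\psi\rangle-z\langle\Pi h_n,\psi\rangle=\gamma\langle\eta_n,\nabla\psi\rangle+\gamma\langle r_n,\psi\rangle.$$
This extends by density to $\psi\in H^1(\pi)$. Choose $\psi=((A-z)^*)^{-1}\Pi h_n$. The left side becomes $\|\Pi h_n\|^2$, and
$$\|\nabla\psi\|\le C\|\Pi h_n\|,\qquad C:=\max_{m\in\operatorname{spec}A}\frac{\sqrt m}{|m-z|}.$$
Letting $n\to\infty$ and using (2.9), we find $(1-q)^{3/2}\le CL\sqrt q/\gamma$. This is (2.8) for a maximizing $m$.

(ii) We let the damping increase to infinity. For $\beta\ge\gamma$ put $R_\beta:=(\beta K_\beta+1)^{-1}$, and put $R_\infty:=(A+1)^{-1}\Pi$. By (2.7), $\|R_\beta\|\le1$ and $\|\nabla_vR_\beta\|\le1/\beta$, and the same bounds hold for $R_\beta^*$. The operators $G_\beta:=\beta R_\beta=(K_\beta+1/\beta)^{-1}$ satisfy
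$$\langle(G_\beta-G_{\beta'})f,g\rangle=(\beta'-\beta)\langle\nabla_vG_{\beta'}f,\nabla_vG_\beta^*g\rangle+\Big(\frac1{\beta'}-\frac1\beta\Big)\langle G_{\beta'}f,G_\beta^*g\rangle.$$
To check this identity, approximate $G_\beta^*g$ by test functions in the graph norm of $K_\beta^*$, which controls $\nabla_v$. It follows that $R_\beta$ is norm continuous at every finite $\beta$.

By the Poincaré inequality, $\|R_\beta-\Pi R_\beta\Pi\|\le2/\beta$. Moreover,
$$\Pi R_\beta\Pi=\int_0^\infty e^{-s}\,\Pi e^{-\beta sK_\beta}\Pi\,ds.$$
The operator $\Pi e^{-tK_\beta}\Pi$ is the adjoint of $P_t\Pi$ for the damping $\beta$. By Remark 1, the integrand tends in norm to $e^{-s}e^{-sA}\Pi$ for each $s>0$. Thus $R_\beta$ is norm continuous on $[\gamma,\infty]$.

The right side of (2.8) decreases when the damping increases. By (i), the circle avoids $\operatorname{spec}(\beta K_\beta)$ for all $\beta\ge\gamma$. It also avoids $\operatorname{spec}A$. The Riesz projections
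$$-\frac1{2\pi i}\oint R_\beta\big(1-(z+1)R_\beta\big)^{-1}dz$$
are therefore norm continuous on $[\gamma,\infty]$, and their rank is constant. ∎

*Remark 2.* For a potential with several wells, the small eigenvalues of $A$ describe the transitions between wells. Suppose that $L/\gamma^2$ is small. By Theorem 2.4, an eigenvalue $m\le\gamma^2/2$ whose relative distance from the rest of the spectrum is a sufficiently large multiple of $L/\gamma^2$ is reproduced by $\gamma K$, with its multiplicity, up to a relative error $O(L/\gamma^2)$. The constants are absolute, however small $m$ may be.

### 2.4. Linear system: Optimality.

Take $N=1$, $\Gamma=\gamma$, and $\Phi(x)=Lx^2/2$ up to a constant. Let $\epsilon:=L/\gamma^2$ be small, and let $\lambda=\gamma(\epsilon+\epsilon^2+O(\epsilon^3))$ be the smaller root of $\lambda(\gamma-\lambda)=L$. The solution of $r''+\gamma r'+Lr=0$ with $r(0)=1$ and $r'(0)=0$ is
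$$r(t)=\frac{(\gamma-\lambda)e^{-\lambda t}-\lambda e^{-(\gamma-\lambda)t}}{\gamma-2\lambda}.$$
Let $f_0=\rho_0\otimes M$, where $\rho_0$ is the translate of $\pi$ by $x_0\ne0$. Then $\rho_t$ and $\sigma_t$ are the translates of $\pi$ by $x_0r(t)$ and $x_0e^{-L\theta(t)}$, so
$$H(\rho_t|\sigma_t)=\big(r(t)-e^{-L\theta(t)}\big)^2F(\rho_0).$$
At $t=\gamma/L$ we have $r=e^{-1}(1+O(\epsilon^2))$ and $e^{-L\theta}=e^{-1}(1+\epsilon+O(\epsilon^2))$. Hence the constant $1/4$ in (2.1) cannot be replaced by a number smaller than $e^{-2}$. Testing on $\psi(x)=x$ shows likewise that the constant $1/2$ in (2.2) cannot be lowered below $e^{-1}$.

Finally, $x-\lambda v/L$ is an eigenfunction of $K$ with eigenvalue $\lambda$, and $\operatorname{spec}A=\{0,L,2L,\dots\}$. For $z=\gamma\lambda$ and $m=L$, both sides of (2.8) equal $\lambda^2$. No other $m$ satisfies (2.8) when $\epsilon$ is small. The spectral enclosure is therefore attained exactly.

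## 3. Convex potentials.

Theorem 2.1 is informative when $\gamma^2$ is large compared with $L$. Convexity allows us to dispense with this restriction. Let $W_2$ be the quadratic transport distance. For $\rho_0=h_0\pi$, let
$$\mathcal I(\rho_0):=4\int|\nabla\sqrt{h_0}|^2d\pi$$
be the relative Fisher information, with the value $+\infty$ if $\sqrt{h_0}\notin H^1(\pi)$.

**THEOREM 3.1.** *Assume $(h_\Phi)$ with $\Phi$ convex, $\Gamma=\gamma I$, and $f_0=\rho_0\otimes M$ with $\rho_0\ll\pi$. Then*

$$\sup_{t\ge0}W_2(\rho_t,\sigma_t)\le\min\Big\{\frac{\sqrt{2F(\rho_0)}}\gamma,\ \frac{\sqrt{\mathcal I(\rho_0)}}{\gamma^2}\Big\}. \tag{3.1}$$

It suffices to prove each bound for regular data. Indeed, mollification preserves convexity and $W_2$ is weakly lower semicontinuous, so the approximations of section 2.1 apply. For the second bound, approximate $\sqrt{h_0}$ in $H^1(\pi)$ by functions $k_n\in C_c^\infty$ and normalize $k_n^2+1/n$. We assume regular data from now on. Since $\pi$ is log-concave, $\rho_t$ and $\sigma_t$ have moments of all orders.

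We identify measures with their Lebesgue densities. The following standard results hold for $\rho,\nu$ with finite entropy and finite second moment.

(a) The optimal map from $\rho$ to $\nu$ is the gradient $T$ of a convex function. The absolutely continuous part $J\ge0$ of its derivative satisfies $\rho=\nu(T)\det J$, $\rho$-a.e. [21, Chapters 2 and 4].

(b) The law $\nu_s$ of a solution of (1.2) with finite initial entropy and second moment satisfies, for $s\le s'$,
$$\tfrac12W_2^2(\nu_{s'},\rho)-\tfrac12W_2^2(\nu_s,\rho)\le\int_s^{s'}\big(F(\rho)-F(\nu_r)\big)dr;$$
see [2, Chapter 11].

(c) $F(\rho)-F(\nu)\le\sqrt{\mathcal I(\rho)}\,W_2(\rho,\nu)$ [21, Chapter 9].

### 3.1. A second order differential inequality.

Define $a(t)\ge0$ by
$$\tfrac12a(t)^2:=H(f_t|\rho_t\otimes M),\qquad\text{so that}\qquad H(f_t|\mu)=\tfrac12a(t)^2+F(\rho_t).$$
The function $a$ will play the part of the speed $|u'|$ in [1]. The Gaussian logarithmic Sobolev inequality in $v$ gives $\int|\nabla_vh|^2h^{-1}d\mu\ge a^2$. With (2.5), this yields

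$$\tfrac12a(t)^2+\gamma\int_0^ta^2\le\Delta(t):=F(\rho_0)-F(\rho_t). \tag{3.2}$$

Let $w(t,x)$ and $\Theta(t,x)$ be the mean and covariance of $V_t$ given $U_t=x$. Gaussians maximize differential entropy for a given covariance, so

$$\int\big(|w|^2+\operatorname{tr}\Theta-N-\log\det\Theta\big)d\rho_t\le a(t)^2. \tag{3.3}$$

In particular, $\|w\|_{L^2(\rho_t)}\le a(t)$.

The next lemma follows the approach of Lu [17], who treats $\nu=\pi$ and bounds the velocity terms by a multiple of the entropy dissipation. We need an arbitrary $\nu$ and the exact coefficient of $a^2$.

**LEMMA 3.2.** *Let $\nu$ have finite entropy and second moment, and set $\varphi(t):=\frac12W_2^2(\rho_t,\nu)$. Then, in the sense of distributions,*
$$\varphi''+\gamma\varphi'\le a^2+F(\nu)-F(\rho_t).$$
*Moreover, $\varphi$ is locally Lipschitz and, for almost every $t$,*

$$\varphi'(t)\le\int_0^te^{-\gamma(t-r)}\big[a(r)^2+F(\nu)-F(\rho_r)\big]dr. \tag{3.4}$$

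*Proof.* The first two velocity moments satisfy
$$\partial_t\rho+\operatorname{div}(\rho w)=0,\qquad\partial_tw+(w\cdot\nabla)w+\gamma w=-\nabla\Phi-\rho^{-1}\operatorname{div}(\rho\Theta).$$
On bounded time intervals, $w$, $\Theta$, $\Theta^{-1}$, and their spatial derivatives are bounded. The last right-hand side is continuous and $O(1+|x|)$. Hence the flow $X_t$ of $w$ carries $\rho_0$ to $\rho_t$ and is a $C^2$ curve in $L^2(\rho_0)$, with $X_0'=0$.

Fix $t$, and let $T,J$ be given by (a) for the pair $\rho_t,\nu$. Then
$$\varphi(s)\le\tfrac12\|X_s-T(X_t)\|_{L^2(\rho_0)}^2,$$
with equality at $s=t$. These majorants have locally uniformly bounded first and second derivatives. So $\varphi$ is locally Lipschitz and semiconcave, and $\varphi'(0+)=0$. At each point where $\varphi$ is twice differentiable,

$$\varphi''+\gamma\varphi'\le\int|w|^2d\rho_t+\int\langle T-x,\nabla\Phi\rangle\,d\rho_t+\int\langle T-x,\operatorname{div}(\rho_t\Theta)\rangle\,dx. \tag{3.5}$$

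By convexity, the second integral is at most $\int\Phi\,d\nu-\int\Phi\,d\rho_t$.

For the third, let $\chi\ge0$ be a smooth cutoff. The singular part of the derivative of $T$ is positive semidefinite, and $\operatorname{tr}(\Theta J)\ge N+\log\det\Theta+\log\det J$. Therefore
$$\begin{aligned}
\int\langle T-x,\operatorname{div}(\chi\rho_t\Theta)\rangle\,dx&\le\int\chi\operatorname{tr}\big(\Theta(I-J)\big)d\rho_t\\
&\le\int\chi\big(\operatorname{tr}\Theta-N-\log\det\Theta-\log\det J\big)d\rho_t.
\end{aligned}$$
By (a), $-\log\det J$ is $\rho_t$-integrable, with integral $\int\nu\log\nu-\int\rho_t\log\rho_t$. Since $T\in L^2(\rho_t)$, we can let $\chi\to1$ with $\nabla\chi\to0$ uniformly.

Together with (3.3), these estimates bound the right side of (3.5) by $a^2+F(\nu)-F(\rho_t)$. The singular part of $\varphi''$ is nonpositive, so the inequality holds in distributions. Multiplying by $e^{\gamma t}$ and integrating gives (3.4). ∎

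### 3.2. Localization of the trajectory.

In [1], the analogue of (3.4) is used with a fixed comparison point. We let that point move, taking $\nu=\sigma_t$.

The curves $\rho_t$ and $\sigma_t$ are locally Lipschitz for $W_2$, because their velocity fields $w$ and $-\theta'\nabla\log g$ are bounded on bounded time intervals. Also, $F$ is continuous along both. Put $\Psi(t):=\frac12W_2^2(\rho_t,\sigma_t)$. To estimate an increment of $\Psi$, first move $\rho$ using (3.4), then move $\sigma$ using (b). For almost every $t$ this gives
$$\Psi'(t)\le\theta'(t)\big[F(\rho_t)-F(\sigma_t)\big]+\int_0^te^{-\gamma(t-r)}\big[a(r)^2+F(\sigma_t)-F(\rho_r)\big]dr.$$
Since $\theta'(t)=\int_0^te^{-\gamma(t-r)}dr$, the terms in $F(\sigma_t)$ cancel:
$$\Psi'(t)\le\int_0^te^{-\gamma(t-r)}\big[a(r)^2+\Delta(r)-\Delta(t)\big]dr.$$
We have $\Psi(0)=0$. Integrating and applying Fubini's theorem,
$$\Psi(t)\le\int_0^te^{-\gamma(t-r)}\Big(\int_0^ra^2\Big)dr+\frac1\gamma\int_0^t\big(e^{-\gamma r}-e^{-\gamma(t-r)}\big)\Delta(r)\,dr.$$
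By (3.2), $0\le\int_0^ra^2\le\Delta(r)/\gamma$. A second cancellation leaves

$$\tfrac12W_2^2(\rho_t,\sigma_t)\le\frac1\gamma\int_0^\infty e^{-\gamma r}\Delta(r)\,dr. \tag{3.6}$$

Thus the error at all times is controlled by the free energy lost in an initial layer of duration about $1/\gamma$. Since $\Delta\le F(\rho_0)$, the first bound in (3.1) follows.

For the second, put $p:=\sqrt{\mathcal I(\rho_0)}$. We may assume $p>0$, since otherwise $\rho_0=\pi$. By (c) and (3.3),
$$\Delta(t)\le p\,W_2(\rho_0,\rho_t)\le p\int_0^ta.$$
So the right side of (3.6) is at most $p\gamma^{-2}\int_0^\infty e^{-\gamma t}a(t)\,dt$.

**LEMMA 3.3.** *Let $a\ge0$ be bounded and continuous, and suppose that $\frac12a(t)^2+\gamma\int_0^ta^2\le p\int_0^ta$ for all $t$. Then $\int_0^\infty e^{-\gamma t}a(t)\,dt\le p/(2\gamma^2)$.*

*Proof.* By scaling we may take $\gamma=p=1$. For $0<\delta<1$, the function $\alpha(t):=1-(1-\delta)e^{-t}$ satisfies
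$$\tfrac12\alpha(t)^2+\int_0^t(\alpha^2-\alpha)=\delta^2/2\ge0.$$
Subtract this from the hypothesis and use the convexity of the square:
$$\alpha(t)\big(a(t)-\alpha(t)\big)+\int_0^t(2\alpha-1)(a-\alpha)\le0.$$
Multiply by $e^{-t}/(2\alpha(t)^2)$, whose integral over $[t,\infty[$ is $e^{-t}/(2\alpha(t))$. Integration and Fubini's theorem give $\int_0^\infty e^{-t}(a-\alpha)\,dt\le0$. Since $\int_0^\infty e^{-t}\alpha\,dt=(1+\delta)/2$, we conclude by letting $\delta\to0$. ∎

The lemma applies by (3.2). It bounds the right side of (3.6) by $p^2/(2\gamma^4)$, which completes the proof of Theorem 3.1. ∎

*Remark 3.* At temperature $\tau$, with $\pi\propto e^{-\Phi/\tau}$, the two bounds in (3.1) become
$$\gamma^{-1}\sqrt{2\tau H(\rho_0|\pi)}\qquad\text{and}\qquad\gamma^{-2}\|\nabla\Phi+\tau\nabla\log\rho_0\|_{L^2(\rho_0)}.$$
For smooth compactly supported $\rho_0$, Laplace's method gives $\tau H(\rho_0|\pi)\to\int\Phi\,d\rho_0-\inf\Phi$ as $\tau\to0$. The first bound is thus the thermal counterpart of Alvarez's error (1.3). The order of the second is optimal. In section 2.4 one has $\mathcal I(\rho_0)=L^2x_0^2$, and the distance at time $\gamma/L$ is asymptotic to $e^{-1}\sqrt{\mathcal I(\rho_0)}/\gamma^2$.

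## 4. Some open problems.

Theorem 2.1 uses a two-sided bound on the Hessian, whereas the constants in Theorem 3.1 use only its sign. It is natural to ask for an estimate of order $\gamma^{-2}$, uniform in time and dimension, that depends only on a negative lower bound for $\nabla^2\Phi$ and on the initial entropy and Fisher information. The best constant in (2.1), which lies in $[e^{-2},1/4]$, also remains to be found.

Our argument does not cover dampings that depend on the position, such as those adapted to the local geometry of $\Phi$ that are suggested in [1]. Derivatives of $\Gamma$ would then enter (2.4). For noncommuting time-dependent dampings, (2.3) and (2.4) remain valid, but $B$ need not be symmetric and Lemma 2.2 needs a substitute. Finally, a version of (2.1) for time discretizations would allow second order and first order sampling algorithms to be compared over arbitrarily many steps.
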